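\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{On High-SNR Capacity of the Dirty Paper Channel with Fading Dirt
of Unknown Amplitude and Continuous Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Costa's pre-coding removes a known interference provided that the transmitter also knows the gain with which it is received.
We study the complex channel $Y=X+AS+Z$ with input power $P$, in which the Gaussian interference $S$ is known only at the transmitter and the gain $A$ only at the receiver.
The amplitude of $A$ lies in a fixed compact subinterval of $(0,\infty)$ and is otherwise arbitrary.
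We determine capacity to within $o(\log P)$, uniformly over the amplitudes and the interference power, in two settings.
In the first, fading is iid, its phase has a bounded conditional density, and $S$ is known non-causally.
In the second, fading is constant, its phase is arbitrary, and $S$ is known causally.
In both, the answer is the value of an explicit covering problem on the amplitude axis.
When the interference is at least as strong as the signal, any $M$ fixed distinct amplitudes, equiprobable in the iid case, give a pre-log of exactly $1/(2M)$.
At equal signal and interference powers, every circularly symmetric iid fading with no atom at zero and $\E\log(1+|A|)<\infty$ has a pre-log equal to half the largest atom of $|A|$.
The converse rests on a new entropy inequality, derived from the three-dimensional Kakeya theorem of Wang and Zahl.
The converse for constant fading with non-causal knowledge is left open.
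\end{abstract}

\section{Introduction}

Gel'fand and Pinsker \cite{GP} found the capacity of a channel whose state is known in advance at the transmitter, and Costa \cite{Costa} showed that an additive state in Gaussian noise then costs nothing.
In a wireless network, however, a transmitter may know what an interferer sends and still not know the gain of the link from the interferer to the receiver.
The ``fading dirt'' problem asks how much of Costa's gain survives, as a function of the uncertainty about this link.

Rini and Shamai \cite{RS} considered a real channel whose gain is one of $M$ values.
They obtained the pre-log $1/M$ in a ``strong fading'' regime, where the ratios between successive gains grow with the transmit power.
Other approximate capacity results cover two gains \cite{Khisti,RScc}, or a fast fading gain which has probability at least one half of being at or very near a single value \cite{RSff}.
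Each of these results needs a special configuration of gains.
There is a reason to expect difficulty in general: for finitely many gains $a$, comparing the entropy of $S$ with those of $X+aS$ is the sum-difference problem of Katz and Tao \cite{KT}, which is hard already for three gains \cite{Tao}.

A baseband gain is complex and has a continuous phase.
For this model Grover and Sahai \cite{GS} derived an outer bound from two opposite phases, and asked whether uncertainty beyond the phase causes a further loss.

We show that a continuous phase makes the problem solvable at high SNR for arbitrary amplitudes in a fixed range.
We treat fast fading with non-causal state knowledge, and slow fading with causal state knowledge.
The result has a simple description.
Let $P$ and $Q$ be the signal and interference powers.
The transmitter has a budget of $L\approx\frac12\log\min(P,Q)$ intervals, with lengths chosen among $\frac12,\frac14,\frac18,\ldots$, which it places on the amplitude axis.
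Compared with treating interference as noise, a receiver gains one bit for each length at which its amplitude is covered.
A symbol-by-symbol pre-coder attains these gains, and no code does better, up to $o(L)$ bits.

In particular, for $Q\ge P$ the pre-log with $M$ fixed amplitudes (equiprobable, under fast fading) is $1/(2M)$.
The inverse dependence on $M$ in \cite{RS} thus holds in these models without any strong fading condition.
For fast fading and $Q=P$, under the mild assumptions of Cor.~\ref{cor:prelog}, the pre-log is $\frac12\max_r\Pr[|A|=r]$.
To our knowledge, the best earlier bound on the pre-log for several amplitudes with uniform phase was $1/2$, whatever their number.

Sec.~\ref{sec:model} defines the channel and Sec.~\ref{sec:related} reviews related results.
Sec.~\ref{sec:M} proves an entropy inequality for $M$ amplitudes.
Sec.~\ref{sec:general} gives the outer bound, the inner bound and the approximate capacity, and Sec.~\ref{sec:concl} concludes.
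Proofs not given in the text are in the appendix.

\section{Channel Model}\label{sec:model}

The channel output is
\begin{equation}
Y_n=X_n+A_nS_n+Z_n,\qquad n=1,\ldots,N,
\end{equation}
where $S_n\sim\CN(0,Q)$ and $Z_n\sim\CN(0,1)$ are iid and $\sum_n\E|X_n|^2\le NP$.
The uniform message $W$ and the sequences $S^N$, $Z^N$, $A^N$ are independent.
The decoder knows $(Y^N,A^N)$, and the encoder does not know $A^N$.
Fix $\Lambda\ge1$ and $B\ge 1/(2\pi)$.
Except in Cor.~\ref{cor:prelog}, all amplitudes lie in $I_\Lambda=[1/\Lambda,\Lambda]$.

\emph{Fast fading.}
The $A_n$ are iid copies of $A$.
The amplitude $|A|$ has an arbitrary law $\nu$ and, given $|A|$, the phase has a density bounded by $B$.
The encoder is non-causal: $X^N=X^N(W,S^N)$.
The capacity is denoted by $C_{\rm F}$.

\emph{Slow fading.}
Here $A_n=a$ for all $n$, where $a$ is any complex number with $|a|$ in a given nonempty set $\cA$.
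The error probability must vanish uniformly in $a$.
The encoder is causal: $X_n=X_n(W,S^n)$.
The capacity is denoted by $C_{\rm S}$.

Logarithms are to base two, and the pre-log is the limit of $C/\log P$, so that Costa's channel has pre-log one.
Define
\begin{equation}
C_0=\log\Big(1+\frac{P}{1+Q}\Big),\qquad
L=\Big\lfloor\tfrac12\log\big(1+\min(P,Q)\big)\Big\rfloor .
\end{equation}
The letter $K$ denotes a constant which may change from line to line.
It depends only on $\Lambda$, $B$ and the parameters $\varepsilon,\eta,M$ of the statement at hand.
It never depends on $P$, $Q$, $L$, $\nu$ or $\cA$.

For a complex random variable $T$ and an integer $k$, let $[T]_k$ be the lower left corner of the dyadic square of side $2^{-k}$ containing $T$, and let $H_k(T)=H([T]_k)$.
We use three standard facts, for variables of finite second moment.
\begin{itemize}
\item[(F1)] If $|T-T'-c(U)|\le K2^{-k}$ for some function $c$, then $|H_k(T|U)-H_k(T'|U)|\le K$.
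\item[(F2)] $H_k(T)\le\log(1+4^k\E|T|^2)+K$.
\item[(F3)] If $Z\sim\CN(0,1)$ is independent of $(T,U)$, then $|h(T+Z|U)-H_0(T|U)|\le K$.
\end{itemize}
The first follows by counting squares.
The second follows by adding a uniform dither and using the Gaussian entropy bound.
For the third, $I(T;T+Z)$ is at most $H_0(T)+\log\frac32$ and at least $H_0(T)-H([T+Z]_0-[T]_0)$, and the last entropy is bounded by (F2).

\section{Related Results}\label{sec:related}

\noindent\underline{\bf Dirt with unknown phase:}
for $|A|=1$ and a constant unknown phase, \cite[Th.~1]{GS} bounds the rate by $\frac12\log\big((P+Q+1)^2/4Q\big)$, which is pre-log $1/2$ at $Q=P$.
A similar pairing of opposite gains is used for symmetric fast fading in \cite[Lem.~IV.1]{RSff}.
In \cite{RSph}, capacity is found to within a constant for one amplitude, uniform phase and a \emph{real} interference.
That interference occupies one real dimension of the output, whereas ours occupies both.

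\smallskip
\noindent\underline{\bf Gains with a bounded density:}
Davoodi and Jafar \cite{DJ} proved that the degrees of freedom of the multi-antenna broadcast channel collapse when the unknown gains have bounded densities.
This is the counterpart of the zero pre-log that Cor.~\ref{cor:prelog} gives for Rayleigh fading at $Q=P$, and we do not claim that case as new.
Their hypothesis excludes discrete and singular amplitudes.

\smallskip
\noindent\underline{\bf Unions of tubes in $\mathbb R^3$:}
a $\delta$-tube $T$ is the $\delta$-neighbourhood of a unit segment, and $|T|$ is its volume.
Two tubes are \emph{essentially distinct} if their intersection has volume at most $|T|/2$.
The following is the only deep result that we use; see also \cite{GWZ}.

\begin{thm}{\bf Kakeya estimate \cite[Cor.~1.10]{WZ}.}\label{th:WZ}
For every $\eta>0$ there is $\kappa$ such that the following holds for all sufficiently small $\delta$.
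Let $\mathbb T$ be a set of essentially distinct $\delta$-tubes in the unit ball of $\mathbb R^3$, and suppose that every convex set $\Omega$ contains at most $\chi|\Omega|/|T|$ of them.
If the measurable sets $F(T)\subset T$ satisfy $|F(T)|\ge\lambda|T|$, then
\[
\Big|\bigcup_{T\in\mathbb T}F(T)\Big|\ge\delta^{\eta}\lambda^{\kappa}\chi^{-1}(\#\mathbb T)\,|T| .
\]
\end{thm}

\section{An Entropy Inequality for $M$ Fading Amplitudes}\label{sec:M}

Pre-coding helps a receiver to the extent that $X+aS$ has less entropy than $S$.
This section shows that the savings at different amplitudes all come out of a single budget of $L$ bits.

For $r\ne r'$ and for a set $\cR=\{r_1<\dots<r_M\}$, let
\[
m(r,r')=\Big\lceil\log^+\frac{2}{|r-r'|}\Big\rceil,\qquad
\omega(\cR)=\sum_{j=1}^{M-1}m(r_j,r_{j+1}).
\]
If $\cR$ is nonempty and $r\notin\cR$, then
\begin{equation}\label{eq:insert}
0\le\omega(\cR\cup\{r\})-\omega(\cR)-\max_{r'\in\cR}m(r,r')\le1 .
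\end{equation}
This is clear if $r$ lies outside $[r_1,r_M]$.
Otherwise $r$ splits a gap.
The shorter part contributes the maximum in \eqref{eq:insert}.
The longer part is at least half the gap, so it contributes between $0$ and $1$ more than the gap did.

\begin{thm}{\bf Entropy inequality for $M$ amplitudes.}\label{th:sum}
Let $\varepsilon>0$ and $M,L\ge1$.
Let $X$ and $S$ take values in the square $[0,1)^2\subset\mathbb C$, with any joint law.
Let $\cR=\{r_1<\dots<r_M\}\subset I_\Lambda$, and let each phase $\Theta_j$ be independent of $(X,S)$ with density at most $B$.
Then
\begin{equation}\label{eq:sum}
\sum_{j=1}^M\Big[H_L(S)-H_L\big(X+r_je^{i\Theta_j}S\,\big|\,\Theta_j\big)\Big]\le(1+\varepsilon)L+\omega(\cR)+K .
\end{equation}
\end{thm}

One term can use up the budget, because
\begin{equation}\label{eq:conj}
r\bar S+re^{i\theta}S=2re^{i\theta/2}\,\mathrm{Re}\big(e^{i\theta/2}S\big)
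\end{equation}
lies on a line for every $\theta$.
The first step of the proof shows that such conjugation, over some range of scales, is the only way to save entropy.

\begin{definition}{\bf Planks and descriptions.}
For integers $0\le p\le q\le L$, an \emph{$(r,p,q)$-plank} is a set
\[
\Pi=\big\{(x,s)\in\mathbb C^2:\ |s-\sigma|\le4\Lambda2^{-p},\ \ |x-w\bar s-\beta|\le4\Lambda2^{-q}\big\},
\]
where $\sigma,\beta,w\in\mathbb C$ and $|w|=r$.
Its \emph{weight} is $c(\Pi)=2^{2L-p-q}$.
We say $r$-plank when $p$ and $q$ are unspecified.
A finite-valued random variable $U$ is an \emph{$(r,p,q)$-description} if each of its values confines $(X,S)$ to some $(r,p,q)$-plank.
Its \emph{saving} is
\[
e(U)=H_L(S)-H(U)-(2L-p-q).
\]
\end{definition}

By the \emph{grid} we mean the $2^{4L}$ possible values of $([X]_L,[S]_L)$.

\begin{lem}{\bf Savings come from planks.}\label{lem:plank}
Let $\eta>0$ and $r\in I_\Lambda$.
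Let $(X,S)$ take values in the grid, and let $\Theta$ be independent of it with density at most $B$.
There is a partition of the support of $(X,S)$, with each cell contained in a designated $r$-plank, such that
\[
H_L(X+re^{i\Theta}S\,|\,\Theta)\ge H(U)+\E[2L-p-q]-\eta L-K .
\]
Here $U$ is the cell containing $(X,S)$, and $(p,q)$ are the parameters of its plank.
\end{lem}

The proof, in App.~\ref{app:plank}, is where Th.~\ref{th:WZ} is used.
The second step shows that planks of different amplitudes compete.
It is related in spirit to the converse for multilevel diversity coding \cite{RYH}.

\begin{lem}{\bf Merging descriptions.}\label{lem:merge}
Let $U_j$ be an $(r_j,p_j,q_j)$-description for $j=1,\ldots,M$, where the $r_j$ are distinct and form the set $\cR$.
With $c_0=2\log(8\Lambda+2)$,
\[
\sum_{j=1}^M e(U_j)\le L-\min_jp_j+\omega(\cR)+2Mc_0 .
\]
\end{lem}

\begin{IEEEproof}
Put $g=2L-H_L(S)$, so that $e(U)=p+q-H(U)-g$.
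For $0\le k\le L$ we have $H_k(S)\ge H_L(S)-2(L-k)=2k-g$.
Also, an $(r,p,q)$-description satisfies $H_k(S|U)\le c_0$ for every $k\le p$.

We use induction on $M$.
For $M=1$, $H(U)\ge2p-g-c_0$, and hence $e(U)\le q-p+c_0\le L-p+c_0$.

For $M\ge2$, take two descriptions with the two smallest values of $p$.
Relabel them $U_1,U_2$ so that $q_1\le q_2$.
With $k=\min(p_1,p_2)$,
\begin{equation}\label{eq:common}
I(U_1;U_2)\ge H_k(S)-H_k(S|U_1)-H_k(S|U_2)\ge2k-g-2c_0 .
\end{equation}
Given $U'=(U_1,U_2)$, subtracting the two constraints on $X$ gives
\[
|(w_2-w_1)\bar S+\beta_2-\beta_1|\le8\Lambda2^{-q_1}.
\]
Since $|w_2-w_1|\ge|r_2-r_1|$, this confines $S$ to a disc of radius $4\Lambda2^{m-q_1}$, where $m=m(r_1,r_2)$.
Thus $U'$ is an $(r_2,p',q_2)$-description with $p'=\max(p_1,p_2,q_1-m)\le q_2$.
From $p'\ge q_1-m$ and \eqref{eq:common},
\begin{align*}
e(U')&\ge q_1+q_2-m-H(U_1)-H(U_2)+2k-2g-2c_0\\
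&=e(U_1)+e(U_2)-|p_1-p_2|-m-2c_0 .
\end{align*}
Each of $U',U_3,\ldots,U_M$ has $p\ge\max(p_1,p_2)$.
The induction hypothesis therefore gives
\[
\sum_je(U_j)\le L-\max(p_1,p_2)+|p_1-p_2|+\omega(\cR\setminus\{r_1\})+m+2Mc_0 .
\]
By \eqref{eq:insert}, $\omega(\cR\setminus\{r_1\})+m\le\omega(\cR)$, which completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{th:sum}]
By (F1) we may round $(X,S)$ to the grid.
Apply Lem.~\ref{lem:plank} to each $r_j$ with $\eta=\varepsilon/(2M)$, obtaining $U_j$ and random parameters $(p_j,q_j)$.
Let $T$ be the list of all these parameters, so that $H(T)\le2M\log(L+1)$.
The $j$-th term of \eqref{eq:sum} is at most
\[
H_L(S|T)-H(U_j|T)-\E[2L-p_j-q_j]+H(T)+\eta L+K .
\]
Given a value of $T$, each $U_j$ is an $(r_j,p_j,q_j)$-description under the conditional law.
The first three terms above are its saving, averaged over $T$.
By Lem.~\ref{lem:merge}, the sum over $j$ is at most
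\[
L+\omega(\cR)+2M^2\log(L+1)+\varepsilon L/2+K,
\]
and the logarithmic term is at most $\varepsilon L/2+K$.
\end{IEEEproof}

\section{Channel with Arbitrary Fading Amplitudes}\label{sec:general}

We now define the covering problem which gives capacity.

\begin{definition}{\bf Covers.}
An \emph{$L$-cover} is a family of at most $L$ closed real intervals, each of length $2^{-k}$ for some integer $k\ge1$, called its \emph{level}.
The \emph{depth} $d(r)$ is the number of levels at which some interval of the family contains $r$.
Let $M_k(\cA)$ be the least number of intervals of level $k$ needed to cover $\cA$.
Define
\[
\Phi_L(\nu)=\sup_{L\text{-covers}}\int d(r)\,\nu(\mathrm dr),\qquad
\Gamma_L(\cA)=\max\Big\{d\ge0:\ \sum_{k=1}^dM_k(\cA)\le L\Big\}.
\]
\end{definition}

\begin{thm}{\bf Outer bound.}\label{th:outer}
For every $\varepsilon>0$, the two models of Sec.~\ref{sec:model} satisfy
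\[
C_{\rm F}\le C_0+\Phi_L(\nu)+\varepsilon L+K,\qquad
C_{\rm S}\le C_0+\Gamma_L(\cA)+\varepsilon L+K .
\]
The first expression also bounds $\frac1NI(W;Y^N|A^N)$ for every encoder.
\end{thm}

The proof uses two lemmas, established in App.~\ref{app:single} and App.~\ref{app:cover}.

\begin{lem}{\bf Reduction to one letter.}\label{lem:single}
For every encoder in either model there is a triple $(U',X',S')$, with $X',S'\in[0,1)^2$, for which the function
\[
D(a)=H_L(S'|U')-H_L(X'+aS'|U')
\]
has the following property.
Under fast fading, $\frac1NI(W;Y^N|A^N)\le C_0+\E D(A)+K$.
Under slow fading, $\frac1NI(W;Y^N)\le C_0+D(a)+K$ for every admissible $a$.
\end{lem}

\begin{lem}{\bf From the entropy inequality to a cover.}\label{lem:cover}
Let $0<\varepsilon<1$, $L\ge1$, $E\ge0$ and $M=\lfloor1/\varepsilon\rfloor+1$.
Suppose that a bounded function $\bar D$ on $I_\Lambda$ satisfies
\[
\sum_{r\in\cR}\bar D(r)\le L+\omega(\cR)+E\qquad\text{whenever }1\le\#\cR\le M .
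\]
Then some $L$-cover covers each $r\in I_\Lambda$ at every level $k\le\bar D(r)-E-\varepsilon L-K$.
\end{lem}

\begin{IEEEproof}[Proof of Th.~\ref{th:outer}]
We may assume $\varepsilon<1$.
Take $D$ from Lem.~\ref{lem:single}.
If $L=0$, then $D\le0$ and the theorem follows from Fano's inequality, so assume $L\ge1$.
Let $\bar D(r)=\E D(re^{i\Theta_r})$.
Under fast fading, $\Theta_r$ has the law of the phase given $|A|=r$, in a version with density at most $B$ for all $r$.
Under slow fading, $\Theta_r$ is uniform.

Apply Th.~\ref{th:sum} given each value of $U'$ and average.
This gives the hypothesis of Lem.~\ref{lem:cover} with $E=\varepsilon L+K$.
Hence some $L$-cover covers each $r$ at all levels up to $\bar D(r)-2\varepsilon L-K$.

Under fast fading it follows that $\E D(A)=\int\bar D\,\mathrm d\nu\le\Phi_L(\nu)+2\varepsilon L+K$.
Under slow fading, the whole of $\cA$ is covered at all levels up to $\inf_{\cA}\bar D-2\varepsilon L-K$, using at most $L$ intervals.
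Therefore $\inf_aD(a)\le\inf_{\cA}\bar D\le\Gamma_L(\cA)+2\varepsilon L+K$.
Lem.~\ref{lem:single} and Fano's inequality give the result, after halving $\varepsilon$.
\end{IEEEproof}

For the inner bound we use a Shannon strategy \cite{Shannon} which conjugates each binary digit of $S$ and gives it its own gain.
Varying the slope from digit to digit is a classical device in the construction of Besicovitch sets, see \cite{Keich}.
The collapse \eqref{eq:conj} is akin to the compression of curves into a surface found by Bourgain \cite{Bourgain}.
Signalling which is only real-linear was used for interference alignment in \cite{CJW}.

\begin{thm}{\bf Inner bound.}\label{th:inner}
For every $L$-cover there is a map $f:\mathbb C\to\mathbb C$, with $|f|^2\le P/4$, having the following property.
If $X=X_0+f(S)$, where $X_0\sim\CN(0,P/8)$ is independent of $(S,Z)$, then for all $a$ with $|a|\in I_\Lambda$,
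\begin{equation}\label{eq:inner}
I(X_0;X+aS+Z)\ge C_0+d(|a|)-2\log(L+1)-K .
\end{equation}
Consequently,
\[
C_{\rm F}\ge C_0+\Phi_L(\nu)-2\log(L+1)-K,\qquad
C_{\rm S}\ge C_0+\Gamma_L(\cA)-2\log(L+1)-K .
\]
\end{thm}

\begin{IEEEproof}
For $L=0$ take $f=0$.
For $L\ge1$ we have $4^L\le\frac43\min(P,Q)$, and we construct $f$ as follows.

\emph{Turning the cover into a tree.}
Let $g=\lceil\log(L+1)\rceil$ and shift the dyadic intervals by a uniform amount in $[0,1)$.
A given interval of level $k>g$ fails to lie in a shifted dyadic interval of level $k-g$ with probability $2^{-g}$.
Since $L2^{-g}<1$, some shift has no failures in the cover.
Replace each interval of level $k>g$ by the shifted dyadic interval of level $k-g$ containing it.
Discard the other intervals, all duplicates, and any interval which misses $I_\Lambda$.

Next, as long as some member of level at least two has its parent missing, replace it by that parent.
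This never lowers the number of members containing a given point.
We end with at most $L$ intervals.
Those containing $r\in I_\Lambda$ have levels $1,\ldots,d'(r)$, where $d'(r)\ge d(r)-g$.

List the intervals as $J_1,J_2,\ldots$ in post-order, so that each is immediately preceded by the block of all its descendants.
Let $c_t$ be the midpoint of $J_t$, and put $c_t=0$ beyond the end of the list.
Then $|c_t|\le2\Lambda$.
Suppose that $J_t$ contains $r$ and has level $d'$.
For $0\le k<d'$, its ancestor of level $d'-k$ stands at position $t+k$ or later, and so contains $J_{t+k}$.
Hence
\begin{equation}\label{eq:post}
t+d'\le L+1,\qquad|c_{t+k}-r|\le2^{k-d'}\quad(0\le k<d').
\end{equation}

\emph{The pre-coder.}
Let $\Delta=2^L/(8\Lambda)$.
Expand $S/\Delta=s_0+\sum_{u\ge1}s_u2^{-u}$, with $s_0\in\mathbb Z[i]$ and $s_u\in\{0,1,i,1+i\}$, and set
\[
f(S)=\Delta\sum_{u\ge1}c_u\bar s_u2^{-u}.
\]
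Then $|f|^2\le8\Lambda^2\Delta^2\le\min(P,Q)/6$.

\emph{The residual interference.}
Let $a=re^{i\theta}$, $V=f(S)+aS$ and $d'=d'(r)$, with $d'=0$ if $L=0$.
We claim that
\begin{equation}\label{eq:resid}
h(V+Z)\le\log(1+Q)-d'+\log(L+1)+K .
\end{equation}
For $d'=0$ this is the Gaussian entropy bound.
Otherwise let $J_t$ be the member of level $d'$ containing $r$, and put $S_*=\sum_{u\ge t}s_u2^{-u}$.
Up to a function of $s_0,\ldots,s_{t-1}$, the variable $V/\Delta$ equals
\[
r\bar S_*+re^{i\theta}S_*+\sum_{u\ge t}(c_u-r)\bar s_u2^{-u}.
\]
By \eqref{eq:conj}, the sum of the first two terms lies on a fixed segment of length $K2^{-t}$.
By \eqref{eq:post}, the last sum has modulus at most $Kd'2^{-t-d'}$.
So, given $s_0,\ldots,s_{t-1}$, $V$ lies in a rectangle with sides $K2^{L-t}$ and $Kd'2^{L-t-d'}$.
Both sides are bounded below, since $t+d'\le L+1$.
The Gaussian entropy bound along the two sides gives
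\[
h(V+Z\,|\,s_0,\ldots,s_{t-1})\le2L-2t-d'+\log d'+K .
\]
By (F2), $H(s_0,\ldots,s_{t-1})\le\log Q-2L+2t+K$.
Adding the two bounds proves \eqref{eq:resid}.

\emph{The rate.}
Let $Y=X_0+V+Z$.
Then $h(Y|S)=\log\pi e(1+P/8)$.
The estimate $Y/a$ of $S$ has mean square error at most $(1+P)/r^2$, so $I(S;Y)\ge\log^+\big(r^2Q/(1+P)\big)$.
Hence $h(Y)\ge\log(1+P+Q)-K$.
Subtracting \eqref{eq:resid} and using $d'\ge d(r)-\log(L+1)-1$ gives \eqref{eq:inner}.

A codebook for $X_0$ of power at most $P/4$ gives $X$ power at most $P$.
The bound on $C_{\rm F}$ thus follows from the coding theorem for the memoryless channel $X_0\to(Y,A)$.
For $C_{\rm S}$, use minimal covers of $\cA$ at the levels $1,\ldots,\Gamma_L(\cA)$, together with App.~\ref{app:compound}.
\end{IEEEproof}

\begin{thm}{\bf Approximate capacity.}\label{th:main}
There is a function $G$, depending only on $\Lambda$ and $B$ and with $G(L)/L\to0$, such that the two models of Sec.~\ref{sec:model} satisfy
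\[
\big|C_{\rm F}-C_0-\Phi_L(\nu)\big|\le G(L),\qquad
\big|C_{\rm S}-C_0-\Gamma_L(\cA)\big|\le G(L)
\]
for all $P,Q>0$, all laws $\nu$ on $I_\Lambda$ and all nonempty $\cA\subset I_\Lambda$.
\end{thm}

\begin{IEEEproof}
Add the error term of Th.~\ref{th:inner} to the infimum over $\varepsilon$ of the error term of Th.~\ref{th:outer}.
\end{IEEEproof}

The pre-coder uses only the current state symbol.
Under fast fading, knowledge of the future of the state is therefore worth only $o(L)$ bits.
Since Th.~\ref{th:main} is uniform, the amplitudes may also depend on $P$.

\begin{cor}{\bf Capacity with $M$ amplitudes.}\label{cor:M}
Let $Q\ge P$ and fix $M$.
Let $\cA$ have $M$ elements, let $\nu$ be uniform on $\cA$, and let $C$ be $C_{\rm F}$ or $C_{\rm S}$.
For any fixed $\cA\subset(0,\infty)$,
\[
C=\frac1{2M}\log P+o(\log P).
\]
If instead $\cA=\{1+jP^{-\beta/2}:0\le j<M\}$ with $0\le\beta\le1$, the pre-log is $\frac12\big(\beta+\frac{1-\beta}M\big)$.
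\end{cor}

\begin{IEEEproof}
Take $\beta=0$ in the first case.
At levels below $\beta L-O(1)$, one interval covers $\cA$.
At levels above $\beta L+O(1)$, an interval contains at most one point of $\cA$.
Hence $\Phi_L$ and $\Gamma_L$ both equal $\beta L+(1-\beta)L/M+O(1)$.
Finally, $C_0\le1$ and $L=\frac12\log P+O(1)$.
\end{IEEEproof}

The two factors in $1/(2M)$ have different origins.
The factor $1/2$ is due to the phase: conjugation clears only one of the two real dimensions.
The factor $1/M$ is due to the amplitude: each digit of the state can be tuned to only one of $M$ well separated values.

\begin{cor}{\bf Pre-log for a general fast fading law.}\label{cor:prelog}
Fix a law of $A$ with $\Pr[A=0]=0$ and $\E\log(1+|A|)<\infty$, whose phase has density at most $B$ given $|A|$.
The phase condition holds, in particular, for every circularly symmetric law.
Let $p_{\max}=\max_r\Pr[|A|=r]$ and $Q=P^\alpha$ with $\alpha>0$.
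Then
\[
\lim_{P\to\infty}\frac{C_{\rm F}}{\log P}=(1-\alpha)^++\frac{\min(\alpha,1)}2\,p_{\max}.
\]
\end{cor}

\begin{IEEEproof}
Note that $C_0/\log P\to(1-\alpha)^+$ and $L/\log P\to\min(\alpha,1)/2$.
Given $\eta>0$, choose $\Lambda$ so that $\Pr[|A|\notin I_\Lambda]\le\eta$ and $I_\Lambda$ contains a point of mass $p_{\max}$.
Cover this point at the levels $1,\ldots,L$.
By \eqref{eq:inner} and the non-negativity of mutual information,
\[
C_{\rm F}\ge(1-\eta)C_0+p_{\max}L-2\log(L+1)-K .
\]

For the converse, call time $n$ bad if $|A_n|\notin I_\Lambda$.
Form $A'_n$ by replacing $A_n$ at bad times with an independent uniform point of the unit circle, and let $Y'_n$ be the resulting output.
The outputs at the other times carry at most $I(W;Y'^N|A'^N)$ bits about $W$.
Given these, the bad outputs add at most
\[
N\big[\eta\log(1+2P+2Q)+\E\log(1+|A|^2)\big]
\]
bits, by the Gaussian entropy bound.
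The law $\nu'$ of $|A'|$ has atoms of mass at most $p_{\max}+\eta$.
So there is $k_0$ such that every interval of level above $k_0$ has mass at most $p_{\max}+2\eta$.
This gives $\Phi_L(\nu')\le k_0+(p_{\max}+2\eta)L$.
Apply Th.~\ref{th:outer} to $A'$, let $P\to\infty$, and then let $\varepsilon,\eta\to0$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For amplitudes in a fixed range and a continuous phase, the capacity of the complex dirty paper channel with fading dirt is given, to within $o(\log P)$, by a covering problem on the amplitude axis.
This holds for fast fading with non-causal state knowledge and for slow fading with causal state knowledge.

Three questions are not settled here.
For slow fading with non-causal knowledge, our inner bound applies but we do not prove a matching outer bound.
Amplitude ratios which grow with $P$, as in the strong fading regime of \cite{RS}, are outside Th.~\ref{th:main}.
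Finally, the gap $G$ is not explicit, because Th.~\ref{th:WZ} is not, and so terms of order $\log\log P$ are not resolved.

\begin{thebibliography}{99}
\bibitem{GP} S.~Gel'fand and M.~Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, pp.~19--31, 1980.
\bibitem{Costa} M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, pp.~439--441, 1983.
\bibitem{RS} S.~Rini and S.~Shamai, ``On capacity of the dirty paper channel with fading dirt in the strong fading regime,'' arXiv:1405.2221, 2014.
\bibitem{Khisti} A.~Khisti, U.~Erez, A.~Lapidoth, and G.~Wornell, ``Carbon copying onto dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, pp.~1814--1827, 2007.
\bibitem{RScc} S.~Rini and S.~Shamai, ``On the capacity of the carbon copy onto dirty paper channel,'' arXiv:1707.02398, 2017.
\bibitem{RSff} S.~Rini and S.~Shamai, ``On capacity of the writing onto fast fading dirt channel,'' arXiv:1606.06039, 2016.
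\bibitem{KT} N.~Katz and T.~Tao, ``Bounds on arithmetic projections, and applications to the Kakeya conjecture,'' \emph{Math. Res. Lett.}, vol.~6, pp.~625--630, 1999.
\bibitem{Tao} T.~Tao, ``Sum-difference exponents for boundedly many slopes, and rational complexity,'' arXiv:2511.15135, 2025.
\bibitem{GS} P.~Grover and A.~Sahai, ``What is needed to exploit knowledge of primary transmissions?'' arXiv:cs/0702071, 2007.
\bibitem{RSph} S.~Rini and S.~Shamai, ``The impact of phase fading on the dirty paper channel,'' arXiv:1401.4236, 2014.
\bibitem{DJ} A.~G. Davoodi and S.~A. Jafar, ``Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT,'' arXiv:1403.1541, 2014.
\bibitem{GWZ} L.~Guth, H.~Wang, and J.~Zahl, ``A streamlined proof of the Kakeya set conjecture in $\mathbb R^3$,'' arXiv:2601.14411, 2026.
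\bibitem{WZ} H.~Wang and J.~Zahl, ``Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions,'' arXiv:2502.17655, 2025.
\bibitem{RYH} J.~Roche, R.~Yeung, and K.~Hau, ``Symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{Shannon} C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Dev.}, vol.~2, pp.~289--293, 1958.
\bibitem{Keich} U.~Keich, ``On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$,'' \emph{Bull. London Math. Soc.}, vol.~31, 1999.
\bibitem{Bourgain} J.~Bourgain, ``$L^p$-estimates for oscillatory integrals in several variables,'' \emph{Geom. Funct. Anal.}, vol.~1, 1991.
\bibitem{CJW} V.~Cadambe, S.~A. Jafar, and C.~Wang, ``Interference alignment with asymmetric complex signaling: Settling the H{\o}st-Madsen--Nosratinia conjecture,'' arXiv:0904.0274, 2009.
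\end{thebibliography}

\appendices

\section{Proof of Lem.~\ref{lem:plank}}\label{app:plank}

Write $\delta=2^{-L}$, $v=(x,s)$ and $\pi_\theta(v)=x+re^{i\theta}s$.
The whole grid lies in one $(r,0,0)$-plank, and each grid point lies in a plank of weight one.
We first translate Th.~\ref{th:WZ} into a statement about planks.

\begin{lem}{\bf Heavy outputs are rare.}\label{lem:heavy}
For every $\eta>0$ there is $L_0(\eta,\Lambda)$ such that the following holds for $L\ge L_0$, $r\in I_\Lambda$ and $j\ge0$.
Let $\mu$ be a measure of mass at most one on the grid, with $\mu(\Pi)\le2^{-j}c(\Pi)$ for every $r$-plank $\Pi$.
Call $(v,\theta)$ \emph{heavy} if
\[
\mu\{v':[\pi_\theta(v')]_L=[\pi_\theta(v)]_L\}\ge2^{\eta L-j}.
\]
Then the heavy pairs have $\mu\times\mathrm d\theta$ measure at most $12L^{-2}$.
\end{lem}

\begin{IEEEproof}
\emph{From phases to lines.}
The circle of radius $r$ consists of the two halves $\{\rho e^{i\theta}:|\theta|\le\pi/2\}$, $\rho=\pm r$.
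Fix one half and put $z=\tan(\theta/2)\in[-1,1]$, so that $\mathrm d\theta\le2\,\mathrm dz$.
Then
\begin{equation}\label{eq:line}
\frac{e^{-i\theta/2}}{\cos(\theta/2)}\,(x+\rho e^{i\theta}s)=y_0+zy_1=:\ell_v(z),\qquad
y_0=x+\rho s,\quad y_1=-i(x-\rho s).
\end{equation}
The segments $\{(\ell_v(z),z):|z|\le1\}\subset\mathbb C\times\mathbb R$ lie in the ball of radius $5\Lambda$.
Extend each symmetrically to length $20\Lambda$, and let $T_v$ be its $\delta$-neighbourhood.
Scaling by $1/(20\Lambda)$ turns the $T_v$ into tubes in the unit ball, so Th.~\ref{th:WZ} applies to them with a change of constants.

\emph{Convex sets give planks.}
We claim that, for every convex set $\Omega$, the set $\{v:T_v\subset\Omega\}$, if nonempty, lies in an $r$-plank of weight at most $12|\Omega|\delta^{-2}$.
We may assume that $\Omega$ is bounded.
Its slice $\Omega_0$ at $z=0$ is a planar convex set containing a disc of radius $\delta$.
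So $\Omega_0$ lies in a rectangle of at most twice its area, with sides $\delta\le b_1\le b_2$.
Since $\Omega$ contains a cone of height one on each side of $\Omega_0$, we have $|\Omega|\ge b_1b_2/3$.

Suppose $T_v,T_{v'}\subset\Omega$.
Then $\Omega_0$ contains $y_0$ and $y_0'$.
By convexity it also contains $\frac12(\ell_v(1)+\ell_{v'}(-1))$ and $\frac12(\ell_v(-1)+\ell_{v'}(1))$.
Hence both $y_0-y_0'$ and $y_1-y_1'$ belong to $\Omega_0-\Omega_0$.
Let $\xi$ be a unit complex number parallel to the short side of the rectangle, and let $w=-\rho\xi^2$.
The identities
\[
2\rho s=y_0-iy_1,\qquad
\bar\xi\,(x-w\bar s)=\mathrm{Re}(\bar\xi y_0)+i\,\mathrm{Re}(\bar\xi y_1)
\]
give
\[
|s-s'|\le2\Lambda b_2,\qquad|(x-w\bar s)-(x'-w\bar s')|\le2b_1 .
\]
On the grid, both left sides are also at most $4\Lambda$.
Let $p$ and $q$ be the largest integers with $2^{-p}\ge\min(b_2,1)$ and $2^{-q}\ge\min(b_1,1)$.
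Then $0\le p\le q\le L$, and all the $v$ in question lie in one $(r,p,q)$-plank.
Its weight is at most $4b_1b_2\delta^{-2}$, which proves the claim.

\emph{Sampling tubes.}
Let $\lambda=L^{-2}$, and let $\mathcal V$ be the set of $v$ which are heavy for a set of $z$ of measure at least $\lambda$.
Suppose, for a contradiction, that $\mu(\mathcal V)\ge\lambda$.
Heavy pairs then exist, so $j\ge\eta L$.
Keep each $v\in\mathcal V$ independently with probability $2^j\mu(v)$, which is at most one by the hypothesis on planks of weight one.
The expected number kept is at least $\lambda2^j\ge L^{-2}2^{\eta L}$.
By Chebyshev's inequality, at least $\lambda2^{j-1}$ points are kept with probability tending to one as $L\to\infty$.

A plank $\Pi$ receives at most $c(\Pi)$ points on average.
By the Chernoff bound, it receives more than $200Lc(\Pi)$ points with probability at most $2^{-200L}$.
A plank is defined by two quadratic inequalities in $\mathbb R^4$, and the sets defined by one such inequality have VC dimension at most $15$.
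By Sauer's lemma, planks therefore cut out at most $(2^{4L}+1)^{30}\le2^{150L}$ subsets of the grid.
Take a union bound, using a plank of least weight for each subset.
For large $L$ we obtain at least $\lambda2^{j-1}$ points of $\mathcal V$, with at most $200Lc(\Pi)$ of them in each $r$-plank $\Pi$.

By the claim, every convex set $\Omega$ contains at most $KL|\Omega|\delta^{-2}$ of the corresponding tubes.
The tubes which are not essentially distinct from a given one lie in a convex set of volume $K\delta^2$, so there are at most $KL$ of them.
A greedy choice thus leaves at least $\lambda2^j/(KL)$ essentially distinct tubes.

\emph{Comparing volumes.}
Let $F(T_v)$ be the union, over the heavy $z$, of the horizontal discs of radius $\delta$ centred at $(\ell_v(z),z)$.
Then $|F(T_v)|\ge\lambda|T_v|/K$.
By Th.~\ref{th:WZ} with exponent $\eta/2$, the union of these sets has volume at least $L^{-K}\delta^{\eta/2}2^j\delta^2$.

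On the other hand, for each $\theta$ at most $\delta^{\eta}2^j$ output squares have mass $2^{\eta L-j}$ or more.
The factor in front of \eqref{eq:line} has modulus at most $\sqrt2$.
So each horizontal slice of the union has area at most $K\delta^\eta2^j\delta^2$.
For large $L$ the two bounds are incompatible.

Hence $\mu(\mathcal V)<\lambda$, and the heavy pairs have $\mu\times\mathrm dz$ measure at most $3\lambda$.
Using $\mathrm d\theta\le2\,\mathrm dz$ and adding the two half circles gives $12\lambda$.
\end{IEEEproof}

We now prove Lem.~\ref{lem:plank}.
For $L<L_0$ the trivial partition suffices, so assume $L\ge L_0$.
Let $\mu$ be the law of $(X,S)$.
We select planks greedily, in the manner of the factoring of convex sets in \cite[Sec.~4]{WZ}.
At step $k$, choose an $r$-plank $\Pi_k$ attaining
\[
\gamma_k=\max_\Pi\frac{\mu\big(\Pi\setminus(\Pi_1\cup\dots\cup\Pi_{k-1})\big)}{c(\Pi)} .
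\]
The maximum exists because the ratio takes finitely many values.
The newly covered support points form the $k$-th cell, and we stop when the support is exhausted.
Then $1\ge\gamma_1\ge\gamma_2\ge\cdots$, and
\begin{equation}\label{eq:gamma}
\E\log(1/\gamma_U)=H(U)+\E[2L-p-q].
\end{equation}
For any $\gamma>0$, the event $\{\gamma_U\le\gamma\}$ is either empty or is the uncovered part of the support at the first step with $\gamma_k\le\gamma$.
Therefore
\begin{equation}\label{eq:greedy}
\mu\big(\Pi\cap\{\gamma_U\le\gamma\}\big)\le\gamma\,c(\Pi)\qquad\text{for every $r$-plank }\Pi .
\end{equation}
Taking a plank which contains the whole grid gives $\Pr[\gamma_U\le\gamma]\le4^L\gamma$.
It follows that
\[
J=\min\big(\lfloor\log(1/\gamma_U)\rfloor,\,2L\big)
\]
satisfies $\E J\ge\E\log(1/\gamma_U)-3$.

By \eqref{eq:greedy}, Lem.~\ref{lem:heavy} applies to the restriction $\mu_j$ of $\mu$ to $\{J=j\}$, for each $j=0,\ldots,2L$.
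So $((X,S),\Theta)$ is heavy for $\mu_J$ with probability at most $12B(2L+1)L^{-2}$.
When it is not heavy, the observed value of $(J,[\pi_\Theta(X,S)]_L)$ has probability below $2^{\eta L-J}$ given $\Theta$.
Since $J\le2L$,
\[
H\big(J,[\pi_\Theta(X,S)]_L\,\big|\,\Theta\big)\ge\E J-\eta L-24B(2L+1)/L .
\]
Removing $J$ from the left side costs at most $\log(2L+1)\le\eta L+K$.
Together with \eqref{eq:gamma}, this proves the lemma with $2\eta$ in place of $\eta$, which suffices.

\section{Proof of Lem.~\ref{lem:single}}\label{app:single}

We first find $(U,X,S)$, with $\E|X|^2\le P$ and $\E|S|^2=Q$, for which the stated bounds hold with $D$ replaced by
\[
D_0(a)=H_0(S|U)-H_0(X+aS|U).
\]
In both models, the entropy of $Y^N$ given the fading is at most $N\log(1+P+Q)+NK$.

\emph{Fast fading.}
We use a telescoping sum, as in the converse of \cite{GP}.
Let $\tilde S_n=S_n+\tilde Z_n$, with fresh iid noise $\tilde Z_n\sim\CN(0,1)$, and put
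\[
\varphi_n=h(Y^n,\tilde S_{n+1}^N\,|\,W,A^N),\qquad U_n=(W,A^{n-1},Y^{n-1},\tilde S_{n+1}^N).
\]
Then $\varphi_0=N\log\pi e(1+Q)$ and $\varphi_N=h(Y^N|W,A^N)$.
Since $(A_n^N,Z_n,\tilde Z_n)$ is independent of $(U_n,X_n,S_n)$,
\[
\varphi_{n-1}-\varphi_n=h(\tilde S_n|U_n)-h(Y_n|U_n,A_n).
\]
Sum over $n$ and apply (F3).
The required bound follows with $(U,X,S)=((n,U_n),X_n,S_n)$, where $n$ is a uniform time index.

\emph{Slow fading.}
Put $U_n=(W,S^{n-1})$, which does not depend on $a$.
By causality, $Y^{n-1}$ is a function of $(U_n,Z^{n-1})$, and so $h(Y^N|W)\ge\sum_nh(Y_n|U_n)$.
Since $S_n$ is independent of $U_n$, (F3) gives $H_0(S_n|U_n)\ge\log(1+Q)-K$.
The required bound again follows from (F3) with a uniform time index.

\emph{Rescaling.}
Let $V=([X]_{-L},[S]_{-L})$, $U'=(U,V)$ and $(X',S')=2^{-L}\big((X,S)-V\big)$.
One of $X$ and $S$ has second moment at most $\min(P,Q)\le4^{L+1}$.
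By (F2), its component of $V$ has entropy at most $K$.
That component and $[X+aS]_0$ determine the other variable to within $K2^L$, because $|a|\in I_\Lambda$.
Hence $H(V\,|\,[X+aS]_0)\le K$.
By the chain rule and (F1),
\begin{align*}
H_0(X+aS|U)&\ge H(V|U)+H_L(X'+aS'|U')-K,\\
H_0(S|U)&\le H(V|U)+H_L(S'|U').
\end{align*}
Subtracting gives $D_0(a)\le D(a)+K$.

\section{Proof of Lem.~\ref{lem:cover}}\label{app:cover}

Let $b(r)=\lfloor\bar D(r)-E\rfloor-1$ and $h=\lceil\varepsilon L\rceil$.
For a list $r_1,r_2,\ldots$ of at most $M$ distinct points, in any order, put $m_j=\max_{l<j}m(r_l,r_j)$.
An empty maximum is taken to be zero.
By \eqref{eq:insert}, the set of these points has $\omega\le\sum_j(m_j+1)$, so the hypothesis gives
\begin{equation}\label{eq:budget}
\sum_j\big(b(r_j)-m_j\big)\le L .
\end{equation}

We build such a list greedily.
At step $j$, a point $r$ is a \emph{candidate} if it has not been chosen and
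\[
b(r)\ge h+\max_{l<j}m(r_l,r).
\]
Let $r_j$ be a candidate with the largest value of $b$.
One exists whenever there are candidates, because $b$ is bounded and integer-valued.
Each step adds at least $h$ to the left side of \eqref{eq:budget}, and $Mh>L$.
So the candidates run out after fewer than $M$ steps.
The set of candidates shrinks at each step, and hence $b(r_1)\ge b(r_2)\ge\cdots$.

Let $g=3+\lceil\log M\rceil$.
For each $j$ and each integer $k$ with $\max(m_j,g)<k\le b(r_j)$, take the interval of level $k-g$ centred at $r_j$.
By \eqref{eq:budget}, these intervals form an $L$-cover.

Fix $r$ and $k$ with $g<k\le b(r)-h$.
Then $r$ is a candidate at the first step.
Let $j$ be the last step at which it is a candidate.
We have $b(r_j)\ge b(r)\ge k$, and either $r=r_j$ or $m(r_j,r)>b(r)-h\ge k$.
If $m_j\ge k$, move to an earlier point $r_l$ with $m(r_l,r_j)\ge k$, and repeat.
This ends at a point $r_l$ with $m_l<k\le b(r_l)$.

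The passage from $r$ to $r_l$ takes at most $M$ moves, each of length less than $2^{2-k}$.
Therefore $|r-r_l|\le M2^{2-k}\le2^{g-k-1}$, and $r$ is covered at level $k-g$.
So $r$ is covered at all levels up to $b(r)-h-g$, which is at least $\bar D(r)-E-\varepsilon L-g-3$.

\section{One Codebook for All Slow Fading Values}\label{app:compound}

Fix $P$, $Q$, $f$ and a rate below $\inf_aI(X_0;X+aS+Z)$, where the infimum is over $|a|\in\cA$.
In this appendix, constants may depend on these choices.

The densities $p_a(y|x_0)$ and $p_a(y)$ are mixtures of unit-variance Gaussian densities.
They are at most $1/\pi$ and, by Jensen's inequality, at least $\exp\big(-O(1+|x_0|^2+|y|^2)\big)$, uniformly in $a$.
The information density thus has a uniformly bounded sixth moment.
Threshold decoding of an iid $\CN(0,P/8)$ codebook therefore has expected error probability $O(N^{-3})$, uniformly in $a$.

Choose a $1/N$-net of $\{a:|a|\in\cA\}$ with $O(N^2)$ points.
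By the union bound and Markov's inequality, some codebook has average power at most $P/4$ and error probability $O(1/N)$ at every point of the net.
The receiver decodes as if the gain were the net point $a'$ nearest to $a$.
Given the message, the divergence between the output laws under $a$ and $a'$ is at most $NQ|a-a'|^2\le Q/N$ nats.
By Pinsker's inequality, the error probability vanishes uniformly in $a$.

\end{document}
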